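# How long a Lempel–Ziv test accepts a typical linear congruential generator with a prime modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the compression test of Ryabko, Astola and Gammerman, based on a Lempel–Ziv code with fixed-length pointers. It is applied to the $s$ leading bits of a linear congruential generator with a prime modulus $M$, a random primitive root as multiplier, and a random seed. For fixed $s\ge16$ and any sample size $t\to\infty$ with $t\le M/\log^3M$, the "compressed" sample is longer than the original with probability tending to 1, so the generator is accepted. For $8\le s<16$ the same is proved outside an intermediate range of sample sizes. The bound is sharp up to the logarithmic factor. The proof rests on a birthday bound for repeated words of length proportional to $\log M$.

## 1. Introduction.

Ryabko, Astola and Gammerman [1] showed that any code gives a statistical test: the hypothesis of randomness is rejected at level $\alpha$ if the code saves more than $\log(1/\alpha)$ bits. They applied an archiver to bytes extracted from four linear congruential generators. Two generators known to be bad were rejected, whereas the outputs of two generators regarded as good became longer.

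It is natural to ask how long a sample is needed to reject a good generator. The consistency theorem of [1] gives no rate. If the modulus is $M$, the test based on Kolmogorov complexity needs only $O(\log M)$ outputs. Experiments with collision tests indicate that they need about $\sqrt M$ outputs [5].

We show that, for a prime modulus, Lempel–Ziv codes with fixed-length pointers need almost the whole period. For outputs of $s\ge16$ bits, a typical generator is accepted at any growing sample size up to $M/\log^3M$. For bytes we prove this for sizes below $M^{5/11-\varepsilon}$ and for sizes between $M^{5/6+\varepsilon}$ and $M/\log^3M$. On the other hand, the usual greedy code rejects every generator with a large modulus after $(1+\varepsilon)M$ outputs.

As far as we know, compression tests of such generators have been studied only experimentally [1, 2]. The theoretical results on Lempel–Ziv tests in [3, 4] concern specially constructed sequences.

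The difficulty is that the code looks at $k$ consecutive outputs, where $k$ can be of order $\log M$. Its redundancy per letter is small, so that a loss of even a constant factor per output cannot be afforded. The classical discrepancy bounds [6] contain the factor $(\log M)^k$ and are trivial for such $k$. Rudnick and Zaharescu [7] found the correlations of the powers of a primitive root, but in dimension one. Shparlinski and Steiner [8] treat the different case where the multiplier is the alphabet size $b$. They show that, for almost all primes, almost all words of length up to $(5/24-\varepsilon)\log_bM$ occur in the period.

The closest method is that of Breuillard and Varjú [9] for the $ax+b$ Markov chain. They average over the multiplier in dimension of order $\log M$ by counting roots of polynomials, an argument which goes back to Korobov. We use it too. It does not suffice here, because taking leading bits is discontinuous and because distant positions of the sample lead to polynomials of very high degree.

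The paper is organized as follows. Section 2 contains definitions. Section 3 gives the main theorem, and Section 4 the estimate for repeated words behind it. Section 5 describes when the test does reject, and returns to the experiments of [1]. The proofs are collected in the Appendix.

## 2. Definitions and Preliminaries.

Fix an integer $s\ge8$ and put $b=2^s$. Throughout, $\log\equiv\log_2$, and the constants in $O(\cdot)$ and $\ll$ may depend on $s$. The generator $LCG(M,A,C,X_0)$ has states $X_i\in\{0,\dots,M-1\}$ and outputs $x_i\in\{0,\dots,b-1\}$, where
$$X_{i+1}=(AX_i+C)\bmod M,\qquad x_i=\lfloor bX_i/M\rfloor .$$

In a *random generator*, $M$ is a prime, $C$ is any given integer, $A$ is uniform among the primitive roots modulo $M$, and $X_0$ is uniform and independent of $A$. Its output is a stationary process. We denote the number of primitive roots by $\Phi$. It is well known that $\Phi\gg M/\log\log M$.

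For a code $\varphi$, the test $\Gamma^{(t)}_{\alpha,\varphi}$ of [1] accepts the hypothesis that the letters are independent and equiprobable if
$$st-|\varphi(x_1\dots x_t)|\le\log(1/\alpha).$$
Otherwise it rejects this hypothesis.

Now we describe the codes, which are of the type introduced in [10]. Fix a nondecreasing function $\lambda$ with
$$\lambda(\ell)-\log\ell\to\infty\qquad(\ell\to\infty).\tag{1}$$
A *Lempel–Ziv code with window* $W$ cuts $x_1\dots x_t$ into phrases, by any rule, and encodes them one after another. There are two kinds of phrases.

- A *letter* takes at least $s+1$ bits (the letter and a flag).
- A *copy* is a word $x_i\dots x_{i+\ell-1}$ which also starts at a position $i-d$, where $1\le d\le\min(i-1,W)$. It takes at least $\log\min(i,W)+\lambda(\ell)$ bits.

Thus the pointer $d$ is written in a field whose length does not depend on $d$. The case $W=t$ is that of an unrestricted window. Condition (1) holds if $\ell$ is written in any prefix code with nondecreasing codeword lengths $\lambda(\ell)$. Indeed, the Kraft inequality and monotonicity give $\ell\,2^{-\lambda(\ell)}\to0$.

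We denote by $LZ$ the following particular code with $W=t$. It always takes the longest copy, and takes a letter only if there is no copy. A letter is written in $s+1$ bits. A copy is written as a flag, $\lceil\log i\rceil$ bits for $d$, and $2\lfloor\log\ell\rfloor+1$ bits for $\ell$.

## 3. Testing of a Typical Generator.

**Theorem 1.** *Fix $s\ge8$ and $\lambda$. Let $M\to\infty$ through primes, and let the integers $t\ge W$ depend on $M$ in such a way that*
$$W\to\infty,\qquad W\log^2M/\Phi\to0 .$$
*If $s<16$, suppose in addition that, for a fixed $\varepsilon>0$,*
$$W\le M^{s/(s+9.6)-\varepsilon}\qquad\text{or}\qquad W\ge M^{s/(2s-6.4)+\varepsilon}.$$
*Then, with probability tending to 1, the output of the random generator satisfies*
$$|\varphi(x_1\dots x_t)|>st$$
*for all Lempel–Ziv codes $\varphi$ with window $W$. In particular, all the tests $\Gamma^{(t)}_{\alpha,\varphi}$, $\alpha\in(0,1)$, accept it.*

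**Remark.** The condition $W\log^2M/\Phi\to0$ holds if $W\le M/\log^3M$. Taking $W=t$ gives the statements of the Introduction. For a smaller window the sample size $t\ge W$ is arbitrary. Since every parsing is allowed, even an optimal choice of phrases does not help the test.

## 4. Repeated Words.

The performance of Lempel–Ziv codes is governed by the recurrence of words; see [11]. Let $R_k(n)$ be the number of positions $i\le n$ such that the word $x_i\dots x_{i+k-1}$ also starts at one of the positions $1,\dots,i-1$.

**Theorem 2.** *Let $s\ge8$, let $M$ be a prime, and let $k,n$ be positive integers with $n\le b^k\le M$. Suppose that*
$$M\ge2^{(s+9.6)k}\qquad\text{or}\qquad M\le2^{(2s-6.4)k},\tag{2}$$
*which is always true if $s\ge16$. Then, for the random generator,*
$$\mathbf E R_k(n)\le\binom n2b^{-k}+O\Big(\frac{kn^2}{\Phi}+ne^{-ck}\Big),$$
*where $c>0$ is an absolute constant.*

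**Comment.** The first term is exactly the expected number of pairs of equal words in a truly random sequence. The generator contains only about $2\log M$ random bits, while the two words being compared may together contain as many.

## 5. Generators Which Are Rejected.

The following simple theorem complements Theorem 1. Its proof uses the standard count of phrases [12], and its second part uses Marsaglia's observation [13] that consecutive states lie on few hyperplanes.

**Theorem 3.** *Fix $s$ and $\alpha$, and consider any $LCG(M,A,C,X_0)$, where $M$ need not be prime.*

*i) For each $\varepsilon>0$ and all sufficiently large $M$, the test $\Gamma^{(t)}_{\alpha,LZ}$ rejects the generator for all $t\ge(1+\varepsilon)M$.*

*ii) Let $h(A)\equiv0\pmod M$ for a monic integer polynomial $h(z)=\sum_{j=0}^rh_jz^j$ with $\sum|h_j|<b$. Then this test rejects the generator for all $t\ge t_0$, where $t_0$ depends only on $r$, $s$ and $\alpha$.*

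Both generators rejected in [1] satisfy the condition of ii) with $b=256$. For $A=23$ we take $h=z-23$, and for $M=2^{31}$, $A=2^{16}+3$ we take $h=z^2-6z+9$.

The two other outputs were reported as "extended", which is the behaviour that Theorem 1 establishes for typical generators. However, that theorem does not cover these particular experiments, since their moduli are composite and a practical archiver need not use fixed-length pointers. We leave open these extensions, the intermediate range for $8\le s<16$, and the logarithmic gap between Theorems 1 and 3.

## 6. Appendix.

We write $e(x)=e^{2\pi ix}$, $e_M(x)=e(x/M)$ and $\Lambda(u)=\max(0,1-|u|)$. For a function on the real line, $\hat F(\xi)=\int F(x)e(-\xi x)\,dx$. The letter $c$ denotes positive absolute constants.

The first three lemmas replace the event "two words are equal" by a function with controlled Fourier coefficients. The first is a form of Carlson's inequality.

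**Lemma 1.** *Let $F$ be absolutely continuous, vanish outside $[0,1]$, and have $F'\in L^2$. Then for all real $\xi$ and $\beta>0$,*
$$\Big(\sum_{m\in\mathbb Z}|\hat F(m+\xi)|\Big)^2\le\tfrac12\coth(\beta/2)\,\big(\beta\|F\|_2^2+\|F'\|_2^2/\beta\big).$$

*Proof.* Put $p_m=\beta+4\pi^2(m+\xi)^2/\beta$. By Parseval's identity, $\sum p_m|\hat F(m+\xi)|^2$ equals the last bracket. By Poisson summation,
$$\sum_m 1/p_m=\tfrac12\sum_{j\in\mathbb Z}e^{-\beta|j|}e(j\xi)\le\tfrac12\coth(\beta/2).$$
It remains to apply the Cauchy–Schwarz inequality. ∎

For $j\ge0$ define
$$\delta(x)=\max(0,\min(x,1-x)),\qquad \tau_j=\min(1,2^{j+1}\delta),\qquad \gamma_j=\tau_j-\tau_{j-1},$$
where $\tau_{-1}=0$. For $j\ge1$ the graph of $\gamma_j$ consists of two Faber–Schauder triangles of height $1/2$, over $[0,2^{-j}]$ and $[1-2^{-j},1]$. We have $\gamma_j\ge0$, $\sum_j\gamma_j\le1$ and $\int\gamma_j=2^{-j-1}$. For complex $\zeta$ with $|\zeta|=1/2$, put
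$$f_\zeta=2\sum_{j\ge0}\zeta^j\gamma_j .$$

**Lemma 2.** *Let $|\zeta|=|\eta|=1/2$.*

*i) $\sum_m|\hat f_\zeta(m+\xi)|\le\sqrt8$ for every real $\xi$.*

*ii) For every real $u$, the function $F(x)=f_\zeta(x)f_\eta(x+u)$ satisfies $\sum_m|\hat F(m)|\le9\Lambda(u)$.*

*Proof.* The derivatives $\gamma_j'$ are orthogonal, being combinations of Haar functions of different levels. Also $\|\gamma_0'\|_2^2=4$ and $\|\gamma_j'\|_2^2=2^{j+1}$ for $j\ge1$. Hence $\|f_\zeta'\|_2^2=4(4+2)=24$.

Next, $|f_\zeta|\le2\sum2^{-j}\gamma_j=\sum2^{-j}\tau_j$. At $x=2^{-i}$, $i\ge1$, the last function equals $(i+1)2^{1-i}$, which is at most $3\cdot2^{-i/2}$. Between these points it is linear. By concavity of the square root and symmetry about $1/2$,
$$|f_\zeta(x)|^2\le9\delta(x).\tag{3}$$
So $\|f_\zeta\|_2^2\le9/4$. Lemma 1 with $\beta=4$ gives i), because $7.5\coth2<8$.

In ii) we have $F=0$ if $|u|\ge1$, and by symmetry we may take $0\le u<1$. Put $v=1-u$. Then $F$ is supported on $[0,v]$, and (3) gives
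$$\|F\|_2^2\le81\int_0^vx(v-x)\,dx=13.5\,v^3.$$
Using (3), the inequality $v-x\le v(1-x)$ and the symmetry of $|f_\zeta'|$ about $1/2$, we obtain
$$\int|f_\zeta'(x)f_\eta(x+u)|^2dx\le9v\int_0^1|f_\zeta'(x)|^2(1-x)\,dx=108\,v.$$
The substitution $x\mapsto v-x$ gives the same bound for the other term of $F'$. Thus $\|F'\|_2^2\le432\,v$. Lemma 1 with $\beta=6/v$ gives ii), because $\frac12(81+72)\coth3<81$. ∎

From now until the end of the proof of Theorem 2, $M$ is a prime and $b^k\le M$. In particular,
$$\Phi\gg M/\log M\gg b^k/k.\tag{4}$$

For $X\in\mathbb F_M$, let $U(X)$ be the fractional part of $bX/M$. For $V\in\mathbb F_M$, put $u(V)=bV/M$, where $V$ is represented in $(-M/2,M/2)$. The states $X$ and $X+V$ give the same output if and only if $0\le U(X)+u(V)<1$, and then $U(X+V)=U(X)+u(V)$. We apply $U$ to vectors coordinatewise.

For a function $F$ on $\mathbb F_M^k$, let $\overline F$ be its mean, and let $\|F\|_*$ be the sum of the absolute values of its coefficients in the expansion in characters.

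Put $N=\lfloor1.01k\rfloor$ and $Q=4\cdot9.13^k$. For $y\in[0,1]^k$ and $X,V\in\mathbb F_M^k$, define
$$G(y)=\sum_{j_1+\dots+j_k\le N}\ \prod_{i=1}^k\gamma_{j_i}(y_i),\qquad \Omega(V)=\prod_{i=1}^k\Lambda(u(V_i)),$$
$$K(X,V)=G(U(X))\,G(U(X+V))\cdot\mathbf 1\{X\text{ and }X+V\text{ give the same }k\text{ outputs}\}.$$
Clearly $0\le G\le1$. We expand
$$K(X,V)=\sum_{m\in\mathbb F_M^k}K_m(V)e_M(m\cdot X),\qquad K_m(V)=\sum_{h\in\mathbb F_M^k}\hat K(m,h)e_M(h\cdot V).$$

**Lemma 3.**

*i) $\overline{G\circ U}\ge1-O(e^{-ck})$ and $\|G\circ U\|_*\le Q$.*

*ii) $0\le K_0(V)\le\Omega(V)$.*

*iii) $\sum_m|K_m(V)|\le Q\,\Omega(V)$ and $\sum_{m,h}|\hat K(m,h)|\le Q$.*

*Proof.* Consider $k$ independent variables, each equal to $j$ with probability $2^{-j-1}$. Each has mean 1, and $\int G$ is the probability that their sum is at most $1.01k$. So $\int G\ge1-e^{-ck}$ by the Chernoff bound.

In each variable, $G$ is a nonnegative combination of the $\tau_j$ with total weight at most 1, so its variation is at most 2. Since $U$ maps $\mathbb F_M$ bijectively onto $\{0,1/M,\dots,1-1/M\}$, the mean of $G\circ U$ differs from $\int G$ by at most $2k/M$. This proves the first part of i).

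The value $G(y)$ is the coefficient of $\zeta^N$ in $2^{-k}(1-\zeta)^{-1}\prod_if_\zeta(y_i)$. By Cauchy's formula,
$$G(y)=\int\prod_if_\zeta(y_i)\,d\rho(\zeta),\tag{5}$$
where $\rho$ is a complex measure on the circle $|\zeta|=1/2$. Its total variation satisfies $\|\rho\|\le2^{N-k+1}$, so that $\|\rho\|^2\le4\cdot1.014^k$. Since $e(mU(X))=e_M(bmX)$ for integer $m$, Lemma 2 gives $\|G\circ U\|_*\le\|\rho\|8^{k/2}\le Q$. Here and below we use the fact that collecting frequencies which are equal modulo $M$ does not increase the sum of the absolute values of the coefficients.

For ii), $K_0(V)$ is the mean of $K(X,V)$ over $X$. As $u(V_i)$ is a multiple of $1/M$, the condition $0\le U(X_i)+u(V_i)<1$ holds for exactly the fraction $\Lambda(u(V_i))$ of all $X_i$. This gives ii).

For iii), formula (5) gives
$$K(X,V)=\iint\prod_if_\zeta(U(X_i))\,f_\eta\big(U(X_i)+u(V_i)\big)\,d\rho(\zeta)\,d\rho(\eta).$$
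By Lemma 2 ii), $\sum_m|K_m(V)|\le\|\rho\|^29^k\,\Omega(V)\le Q\,\Omega(V)$.

On $[0,1]\times[-b/2,b/2]$, the coefficient of $e(mx+hu/b)$ in the Fourier series of $f_\zeta(x)f_\eta(x+u)$ is
$$b^{-1}\hat f_\zeta(m-h/b)\,\hat f_\eta(h/b).$$
We sum the absolute values first over $m$, and then over $h$ in each of the $b$ residue classes modulo $b$. By Lemma 2 i), the total is at most 8. Since $e(hu(V_i)/b)=e_M(hV_i)$, we get $\sum|\hat K(m,h)|\le\|\rho\|^28^k\le Q$. ∎

We identify a vector $h\in\mathbb F_M^k$ with the polynomial $h(z)=\sum_ih_iz^{i-1}$ over $\mathbb F_M$. Put $\mathbf a=(1,A,\dots,A^{k-1})$, so that $h\cdot\mathbf a=h(A)$. The next lemma collects two standard arithmetic facts.

**Lemma 4.**

*i) Let $A$ be a random primitive root, let $Y$ be uniform on $\mathbb F_M$ and independent of $A$, and let $Z\in\mathbb F_M^k$ depend only on $A$. Then every function $F$ on $\mathbb F_M^k$ satisfies*
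$$|\mathbf EF(Z+Y\mathbf a)-\overline F|\le k\|F\|_*/\Phi.$$

*ii) For every primitive root $A$, every $y\in\mathbb F_M\setminus\{0\}$ and $1\le T\le M-2$,*
$$\Big|\sum_{l=1}^Te_M\Big(\frac y{A^l-1}\Big)\Big|\ll\sqrt M\log M,$$
*where the division is in $\mathbb F_M$.*

*Proof.* Averaging over $Y$ leaves only the frequencies $h$ with $h(A)=0$. A nonzero $h$ has fewer than $k$ roots, which gives i).

For ii), expand the indicator of $[1,T]$ in characters modulo $M-1$. The absolute values of the coefficients have sum $O(\log M)$. The substitution $w=1/(A^l-1)$ turns the complete sums over $1\le l\le M-2$ into
$$\sum_{w\ne0,-1}\chi\big((w+1)/w\big)\,e_M(yw),$$
where $\chi$ is a multiplicative character. Such a sum has absolute value at most $2\sqrt M$. This is obvious for trivial $\chi$, and is Weil's bound otherwise [14, Chapter II, Theorem 2G]. ∎

*Proof of Theorem 2.* We start with three estimates for $\Omega$. For $r=1,2$, the function $\Lambda(u(V)/r)$ on $\mathbb F_M$ has nonnegative Fourier coefficients with sum 1, and its mean is at most $r/b+1/M$. Also $kb\le M$ and $\mathbf 1\{|u|<1\}\le2\Lambda(u/2)$. So Lemma 4 i) gives
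$$\overline\Omega\ll b^{-k},\qquad \mathbf E\,\Omega(Y\mathbf a)\le b^{-k}+\frac{3k}\Phi,\qquad \mathbf P\{\Omega(Y\mathbf a)>0\}\ll4^k\Big(b^{-k}+\frac k\Phi\Big).\tag{6}$$

Give the position $i$ the weight $G_i=G(U(X_i),\dots,U(X_{i+k-1}))$. For any set of positions, Bonferroni's inequality gives
$$\sum G_i-\sum_{i<j}G_iG_j\le1-\prod(1-G_i)\le1.$$
We group the positions $1,\dots,n$ by the word of length $k$ which starts there. A group of size $r$ contributes $r-1$ to $R_k(n)$. Applying the last inequality to each group, we get
$$R_k(n)\le\sum_{i\le n}(1-G_i)+\sum_{i<j\le n}G_iG_j\,\mathbf 1\{\text{the words at }i\text{ and }j\text{ are equal}\}.\tag{7}$$

Let $Z$ be the vector with all coordinates equal to $C/(1-A)$. Then $(X_i,\dots,X_{i+k-1})=Z+Y\mathbf a$, where $Y$ is uniform and independent of $A$. At the position $i+l$, the value $Y$ is replaced by $A^lY$. By Lemmas 3 i), 4 i) and (4),
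$$\mathbf E(1-G_i)\ll e^{-ck}+k^2Qb^{-k}\ll e^{-ck}.$$
Given $A$, a term of the second sum in (7) with $j-i=l$ has expectation
$$P_l=\mathbf E_Y\,K\big(Z+Y\mathbf a,\,(A^l-1)Y\mathbf a\big).$$
Here $1\le l\le M-2$, because $n\le b^k<M$. Hence $(A^l-1)Y$ is also uniform and independent of $A$.

Put $\sigma(m)=\sum_h|\hat K(m,h)|$. We call $A$ *regular* if
$$\sum_{m\ne0,\ m(A)=0}\sigma(m)\le8^{-k}.$$
The expectation of the left side is at most $kQ/\Phi$. So, by (4) and $b\ge256$, the probability that $A$ is not regular is at most $8^kkQ/\Phi\ll e^{-ck}$. Such multipliers contribute $O(ne^{-ck})$ to $\mathbf ER_k(n)$. We write $\mathbf E'$ for the expectation of a quantity multiplied by the indicator that $A$ is regular.

Using the expansion of $K$, write $P_l=P_l^{(0)}+P_l^{(1)}+P_l^{(2)}$. The three parts correspond to $m=0$, to $m\ne0$ with $m(A)=0$, and to $m(A)\ne0$. We have $|K_m|\le\sigma(m)$, and $K_m$ vanishes wherever $\Omega$ does. So Lemma 3 and (6) give
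$$\mathbf E'P_l^{(0)}\le b^{-k}+3k/\Phi,\qquad \mathbf E'|P_l^{(1)}|\ll2^{-k}(b^{-k}+k/\Phi).$$
Summed over all pairs $i<j$, these give the main term of the theorem and admissible errors. It remains to prove that, for $1\le T<n$,
$$\mathbf E'\Big|\sum_{l=1}^TP_l^{(2)}\Big|\ll\frac nM+e^{-ck},\tag{8}$$
since summing (8) over $T=j-1$ completes the estimate of (7).

Put $q=2^{3.2}>9.18$, so that $k^3Qq^{-k}\ll e^{-ck}$. We treat the two cases of (2) separately.

*The case $M\le(b/q)^{2k}$.* The substitution $d=(A^l-1)Y$ gives
$$\sum_{l=1}^TP_l^{(2)}=\frac1M\sum_{d\in\mathbb F_M}\ \sum_{m(A)\ne0}K_m(d\mathbf a)\,e_M(m\cdot Z)\sum_{l=1}^Te_M\Big(\frac{m(A)\,d}{A^l-1}\Big).$$
For regular $A$, the term $d=0$ has absolute value at most
$$\frac TM\big(|K(Z,0)-K_0(0)|+8^{-k}\big)\le\frac{2n}M.$$
To the other terms we apply Lemmas 4 ii) and 3 iii). By (6) and (4), their contribution to (8) is
$$\ll\sqrt M\log M\cdot Q\cdot\mathbf E\,\Omega(Y\mathbf a)\ll(b/q)^k\,k\cdot Q\cdot k^2b^{-k}=k^3Qq^{-k}.$$
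So (8) holds in this case.

*The case $M\ge b^kq^{3k}$.* Fix $m\ne0$. Call $(l,h)$ a *solution* if
$$1\le l\le T,\qquad m(A)\ne0,\qquad A^lh(A)=h(A)-m(A).\tag{9}$$
Let $S_m$ be the sum of $|\hat K(m,h)|$ over all solutions. Expanding $K_m$ and averaging over $Y$, we get
$$\sum_{l\le T}|P_l^{(2)}|\le\sum_{m\ne0}S_m .$$
In a solution, $h(A)$ and $h(A)-m(A)$ are nonzero. Since $A$ is a primitive root, $h$ determines $l$.

The degree of the equation in (9) is too large for counting roots, so we compare solutions with close values of $l$. Put $L=\lceil q^k\rceil$. Cut $[1,T]$ into $J\le2b^k/L$ intervals, each containing at most $L$ integers. By the Cauchy–Schwarz inequality,
$$S_m^2\le J\sum|\hat K(m,h)|\,|\hat K(m,g)|,\tag{10}$$
where the sum is over ordered pairs of solutions $(l,h)$, $(l-r,g)$ with $|r|<L$. Dividing their two equations, we see that $z=A$ satisfies
$$z^r\,h(z)\big(g(z)-m(z)\big)=g(z)\big(h(z)-m(z)\big).\tag{11}$$

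Suppose first that (11) is an identity of rational functions. All four polynomial factors are nonzero, so comparison of degrees gives $|r|\le2k-2$. Moreover, $h$ and $r$ determine $(g-m)/g$, and hence determine $g$, because $m\ne0$. Therefore these pairs contribute at most $4k\mu(m)S_m$ to the sum in (10), where $\mu(m)=\max_h|\hat K(m,h)|$.

Let $\Delta_m$ be the contribution of the other pairs. For a given $A$, the triple $(h,g,r)$ determines the pair. For a given triple for which (11) is not an identity, it holds for at most $L+2k$ primitive roots. Hence
$$\mathbf E\Delta_m\le2L(L+2k)\,\sigma(m)^2/\Phi\ll L^2\sigma(m)^2/\Phi.$$

Now (10) gives $S_m^2\le J(4k\mu(m)S_m+\Delta_m)$, and so
$$S_m\le4kJ\mu(m)+\sqrt{J\Delta_m}.$$
We have $\mu(m)\le\overline{|K_m|}$. So Lemma 3 iii) and (6) give $\sum\mu(m)\ll Qb^{-k}$ and $\sum\sigma(m)\le Q$. In the present case, $\Phi\gg M/\log M\gg b^kq^{3k}/k$. Using $\mathbf E\sqrt{\Delta_m}\le\sqrt{\mathbf E\Delta_m}$, we obtain
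$$\sum_{m\ne0}\mathbf ES_m\ll\frac{kQ}L+Q\sqrt{\frac{b^kL}\Phi}\ll kQq^{-k}.$$
This proves (8) and the theorem. ∎

*Proof of Theorem 1.* Put $\kappa=\log W$ and fix $B\ge2$. Throughout, $M$ is sufficiently large. Let $k(i)$ be the least $k$ with
$$b^k\ge B\kappa\min(i,W),$$
and put $k^*=k(W)$, so that $sk^*/\kappa\to1$.

Call a position $i\le t$ *bad* if $i\le W/\kappa^2$, or if the word of length $k(i)$ starting at $i$ also starts at a position $j\ge1$ with $i-W\le j<i$. (If necessary, we let the generator run beyond $t$.) The other positions are *good*. Let $\beta$ be the number of bad positions. We show that $\beta$ is usually small, and that then no parsing can compress the sample.

If $k=k(i)$ with $i>W/\kappa^2$, then $W/\kappa\le b^k\le bB\kappa W\le M$. For such $k$, the assumptions of the theorem imply (2), and they also give $e^{-ck}+kW/\Phi=o(1/\kappa)$. So Theorem 2 gives, uniformly in these $k$,
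$$\mathbf ER_k(n)\le\big(1/B+o(1)\big)\,n/\kappa\qquad\text{for }n\le2\min\big(W,\,b^k/(B\kappa)\big).\tag{12}$$

The bad positions in $(W/\kappa^2,W]$ with $k(i)=k$ are counted by $R_k(n_k)$, where $n_k=\lfloor\min(W,b^k/(B\kappa))\rfloor$. Summing a geometric progression, we have $\sum_{k\le k^*}n_k\le3W$.

The bad positions in $(jW,(j+1)W]$, $j\ge1$, are repetitions of words of length $k^*$ among the $2W$ starting positions in $((j-1)W,(j+1)W]$. By stationarity, (12) applies to each such segment. At most $t/W$ segments are needed. Since $t\ge W$, we conclude that
$$\mathbf E\beta\le\big(5/B+o(1)\big)\,t/\kappa.\tag{13}$$

Next we show that a phrase with $g$ good and $g'$ bad positions takes at least
$$(s+1/k^*)(g-g')\tag{14}$$
bits. This is clear for a letter, and also if $g\le g'$.

So consider a copy with $g>g'$. Let $i_0$ be its first position and $i$ its first good position. The word of length $k(i)$ starting at $i$ cannot lie inside the copy, since otherwise $i$ would be bad. Hence $g\le k(i)-1<k^*$. Putting $v=\log\min(i,W)$, we get from the definition of $k(i)$ that
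$$sg<v+\log(B\kappa).\tag{15}$$
Also $i-i_0\le g'<k^*$ and $i>W/\kappa^2$, so $i_0\ge i/2$. Therefore the copy takes at least $v-1+\lambda(g)$ bits. There are two possibilities.

- If $sg\le\kappa/2$, this number is at least $\kappa-2\log\kappa-1+\lambda(1)\ge sg+1$.
- If $sg>\kappa/2$, then (1) gives $\lambda(g)\ge\log(B\kappa)+2$. By (15), the number is again at least $sg+1$.

As $g<k^*$, this proves (14).

Summing (14) over all phrases, we obtain for every code under consideration
$$|\varphi(x_1\dots x_t)|\ge(s+1/k^*)(t-2\beta).$$
The right side exceeds $st$ unless $\beta\ge t/(2sk^*+2)$. By (13) and Markov's inequality, the latter event has probability at most $10/B+o(1)$. Since $B$ can be taken arbitrarily large, the theorem follows. ∎

*Proof of Theorem 3.* Suppose that a word $w$ of length $n$ has at most $DH^j$ different subwords of each length $j$, where $H\ge2$. We claim that
$$|LZ(w)|\le(1+o(1))\,n\log H\qquad(n\to\infty),\tag{16}$$
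where $o(1)$ depends only on $D$, $H$ and $s$.

Indeed, every phrase except the last, extended by the next letter, is a word with no earlier occurrence. So these extended phrases are all different. Put $j=\lfloor(\log n-2\log\log n)/\log H\rfloor$. At most $1+2Dn/\log^2n$ phrases are shorter than $j$, and there are at most $n/j$ others. Thus the number $\nu$ of phrases is at most $(1+o(1))\,n\log H/\log n$. By concavity of the logarithm,
$$|LZ(w)|\le\nu(\log n+s+3)+2\nu\log(n/\nu),$$
and (16) follows.

For i), two of the states $X_1,\dots,X_{M+1}$ coincide. So there is $1\le d\le M$ with $x_i=x_{i-d}$ for all $i>M$, and a phrase starting after position $M$ runs to the end of the sample. Hence all phrases of $x_1\dots x_t$, except at most two, are phrases of $x_1\dots x_M$. By (16) with $D=1$ and $H=b$,
$$|LZ(x_1\dots x_t)|\le(1+o(1))\,sM+O(\log t).$$
For large $M$ and all $t\ge(1+\varepsilon)M$, this is less than $st-\log(1/\alpha)$.

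For ii), we have $X_{i+j}\equiv A^jX_i+C_j\pmod M$, where $C_j$ does not depend on $i$. So $\sum_jh_jX_{i+j}$ is constant modulo $M$. Multiplying by $b/M$, we see that
$$\sum_jh_jx_{i+j}+\sum_jh_j\{bX_{i+j}/M\}$$
is constant modulo $b$, where $\{\cdot\}$ is the fractional part. The second sum lies in a fixed half-open interval of length $\sum|h_j|\le b-1$. So the first sum takes at most $b-1$ values modulo $b$. As $h_r=1$, any $r$ consecutive letters leave at most $b-1$ possibilities for the next one. Thus (16) applies with $D=b^r$ and $H=b-1$. Since $\log(b-1)<s$, the second statement follows. ∎
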